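# Optimal Adversarial Robustness of Wire Cutting and Teleportation

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum classifier that is too wide for one processor can be partitioned by cutting wires or by teleporting them. Existing robustness bounds treat the two methods alike, because they assume that the attacked cut still acts as a quantum channel. We remove this assumption and determine, up to universal constants, the smallest error achievable by any protocol that uses the two fragments as black boxes. Suppose that $m$ wires cross the partition, the link between the processors has entanglement fidelity $F$, and each of $N\ge \mathrm{poly}(2^m/\varepsilon)$ runs is perturbed with strength $\varepsilon$. The optimal error in the predictive confidence is of order

$$\min\left\{1,\ \frac{\varepsilon}{F},\ \varepsilon+\frac{\varepsilon^2 2^m}{\sqrt{\ln N}},\ \varepsilon+\frac{\varepsilon 2^m}{\ln N}\right\}.$$

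Tolerating a small constant perturbation therefore takes $\exp(\Theta(2^m))$ runs with wire cutting and $O(1)$ runs with teleportation. Teleporting half of the wires is no more robust than teleporting none. On the other hand, a new cutting protocol has error $O(\varepsilon)$ at $\varepsilon=2^{-m}$, where quasiprobability cuts already have constant error. We also prove doubly exponential lower bounds for attacks that only insert near-identity gates on the cut wires, and for processors with quantum memory.

## 1 Introduction

Quantum classifiers, like classical ones, can be misled by small, carefully chosen perturbations (Lu et al., 2020; Liao et al., 2021). Their robustness is usually studied for a circuit on one device. Limited qubit counts, however, may force a classifier to be spread over several devices, each of which can tamper with its share of the computation.

Wire cutting makes such a partition possible with classical communication alone (Peng et al., 2020). One device measures the cut wires, the other prepares fresh states, and the results are combined with signed weights. The best such decompositions have sampling overhead $\Theta(4^m)$ for $m$ wires (Brenner et al., 2023; Harada et al., 2024). State teleportation avoids this overhead by consuming $m$ entangled pairs, or e-bits, per run (Bennett et al., 1993).

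Kananian and Jacobsen (2025) initiated the study of adversarial attacks on both kinds of partition. They showed that applying one unitary to all the states prepared in a wire cut amounts to inserting a gate into the original circuit, as does perturbing a teleported state. The confidence then moves by at most the total strength of the inserted gates. They also observed that applying different unitaries to different prepared states can produce a map that is not completely positive, and they excluded such attacks from their analysis. A malicious device has no reason to respect this restriction, since it knows which subcircuit it is executing.

This paper asks how robust a partitioned classifier can be without that restriction. Signed weights can amplify a perturbation, but this might be a defect of the estimator. A protocol could choose its subcircuits adaptively, check the devices against each other, or take more samples. We determine how much all such methods can achieve.

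Section 4 gives the optimal error as a function of the cut width, the attack strength, the number of runs and the quality of the link. Section 5 shows that the doubly exponential cost of robust cutting persists when the adversary is limited to near-identity gates on the cut wires. Section 6 extends the obstruction to processors with quantum memory and to classifiers of polynomial size. All proofs are in the appendices.

## 2 Related Work

### 2.1 Adversarial Robustness of Partitioned Classifiers

The closest work is that of Kananian and Jacobsen (2025), from which we take the problem and the idea of perturbations that depend on the subcircuit. Bernardi et al. (2025) consider circuit cutting as a security measure against untrusted processors. Sadhu and Jose (2026) study how attacks on shared entanglement affect distributed variational algorithms. We know of no earlier robustness bound that applies to all partitioning protocols.

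### 2.2 Estimation from Corrupted Data

Aliakbarpour et al. (2025) study non-adaptive single-copy tomography when an $\varepsilon$-fraction of the outcomes is corrupted. In dimension $D$ they obtain Hilbert–Schmidt error $\tilde O(\varepsilon)$ and show that the optimal trace-norm error is $\tilde\Theta(\varepsilon\sqrt D)$. The scale $\varepsilon\approx D^{-1/2}$ thus already appears in their work, and the first step of our protocol is a variant of their upper bound. Their lower bound does not apply here. Our protocols are adaptive, need not learn the state, and can use the second fragment and a quantum link.

Our lower bounds use the strategy of answering from a fixed reference distribution, which comes from statistical query theory (Kearns, 1998; Arunachalam et al., 2023). Our estimator uses the product-of-errors identity behind doubly robust estimation (Robins et al., 1994).

### 2.3 Wire Cutting and Quantum Teleportation

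The sampling overhead of wire cutting has been optimized both without entanglement (Lowe et al., 2023; Brenner et al., 2023; Harada et al., 2024) and with imperfect entanglement (Bechtold et al., 2024). Perlin et al. (2021) reconstruct the fragments by tomography. Harada et al. (2025) learn the downstream observable and then cut in its eigenbasis, an idea that we also use. Limited quantum communication has been studied for inner product estimation as well (Anshu et al., 2022; Arunachalam and Schatzki, 2024). These results count samples from honest devices.

## 3 Preliminaries

Here, we fix notation and define the protocols and attacks that we consider.

### 3.1 Norms and Concentration

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{op}$ for the trace, Hilbert–Schmidt and operator norms, and $\mathrm{TV}$ for total variation distance. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The letters $c,C$ denote positive universal constants, which may change from line to line. We use three standard facts.

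**Concentration** (Ledoux, 2001; Meckes and Meckes, 2013). Let $f$ be 1-Lipschitz on the unit sphere of $\mathbb C^D$, or on $U(D)$ with the Hilbert–Schmidt metric. Under the uniform measure, $\Pr[|f-\mathbb Ef|\ge s]\le2e^{-cDs^2}$. Hence $\|f-\mathbb Ef\|_{L^p}\le C\sqrt{p/D}$ and $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{C\lambda^2/D}$.

**Bernstein's inequality** (Vershynin, 2018). A sum of at most $r$ independent centered variables with tails bounded by $2e^{-cx}$ has $L^p$ norm at most $C(\sqrt{rp}+p)$.

**Nets** (Vershynin, 2018). The unit sphere of $\mathbb C^n$ has a $1/4$-net of at most $9^{2n}$ points. For Hermitian $Y$, we have $\|Y\|_{op}\le2\max_v|\langle v|Y|v\rangle|$, where $v$ ranges over the net.

### 3.2 Partitioned Classifiers

A classifier is partitioned along $m$ wires, and we set $D:=2^m$. Alice's fragment includes the input and produces a state $\rho$ on these wires. Bob's fragment receives the wires and outputs a label $b\in\{0,1\}$, with measurement operators $\Pi_1=\Pi$ and $\Pi_0=I-\Pi$. The predictive confidence is

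$$y=\mathrm{Tr}(\Pi\rho).$$

The state $\rho$ and the operator $0\le\Pi\le I$ are arbitrary. The fragments may have many internal qubits, and a protocol has access to them only by executing them. Multiclass classifiers can be treated one class at a time.

### 3.3 Wire Cutting, Teleportation and General Protocols

A *link* is the set of $m$-qubit channels from Alice to Bob that can be implemented in one run. We assume that it is convex, contains all measure-and-prepare channels, and is closed under composition with unitaries. Its *fidelity* $F\in[1/D,1]$ is the supremum of the entanglement fidelities of its channels.

Suppose the devices use local operations and classical communication (LOCC) together with a shared state $\chi$. Then $F\le\|\chi^{T_B}\|_1/D$, where $T_B$ is the partial transpose (Vidal and Werner, 2002). Teleporting as many wires as possible and measuring the rest attains this bound in the following cases.

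| Resource per run | $F$ |
|---|---|
| Classical communication only (wire cutting) | $2^{-m}$ |
| $k\le m$ e-bits | $2^{k-m}$ |
| $m$ depolarized pairs, each of fidelity $f\ge1/2$ | $f^m$ |

A *run* executes each fragment once. Its *setting* is a finite family of completely positive maps $\mathcal N_{z,b}$ such that $\sum_z\mathcal N_{z,0}=\sum_z\mathcal N_{z,1}$ is a channel of the link. The run returns the *record* $(z,b)$ with probability

$$P(z,b)=\mathrm{Tr}\big(\Pi_b\,\mathcal N_{z,b}(\rho)\big).\tag{1}$$

Here, $z$ contains all other measurement outcomes, including those obtained from ancillas after $b$ is known. In a *protocol*, a trusted classical coordinator chooses $N$ settings, adaptively and with randomness, and computes an arbitrary estimate $\hat y$ from the records.

A protocol is *basic* if, in every run, Alice measures the wires in an orthonormal basis and Bob then prepares a pure state, both specified by the coordinator. The cuts of Peng et al. (2020), Lowe et al. (2023) and Harada et al. (2024) are basic.

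### 3.4 Attack Model

The adversary knows the classifier, the history and the current setting. An *attack of strength* $\varepsilon$ replaces the distribution (1) of each record by any distribution within total variation distance $\varepsilon$ of it.

This includes devices that misreport a run with probability $\varepsilon$. It also includes inserting gates $\hat U_i$ anywhere in a run, chosen according to the setting, with $\sum_i\|I-\hat U_i\|_{op}\le\varepsilon$. The latter follows by applying the confidence bound of Kananian and Jacobsen (2025, Section 6) to the circuit of that run.

The *optimal error* $R$ is the infimum of all $s$ for which some $N$-run protocol achieves $|\hat y-y|\le s$ with probability at least $2/3$, for every classifier and every attack of strength $\varepsilon$.

## 4 Optimal Robustness of Partitioned Classifiers

Our main theorem determines $R$. Up to constants, the link matters only through its fidelity. The proof is given in Appendices A and B.

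**Theorem 4.1.** *There are universal constants $c,C>0$ with the following property. Let $m\ge1$, $0<\varepsilon\le1/2$ and $N\ge3$, and consider any link of fidelity $F$. Put $L=\ln N$ and*

$$\Phi=\min\left\{1,\ \frac\varepsilon F,\ \varepsilon+\frac{\varepsilon^2D}{\sqrt L},\ \varepsilon+\frac{\varepsilon D}{L}\right\}.$$

*Then $R\ge c\,\Phi$. If $N\ge C(D/\varepsilon)^9$, then also $R\le C\,\Phi$. The last two terms are achieved by a basic protocol.*

For wire cutting with $L\le D^{2/3}$, the theorem gives three regimes.

| Attack strength | Optimal error |
|---|---|
| $\varepsilon\le\sqrt L/D$ | $\Theta(\varepsilon)$, as for teleportation |
| $\sqrt L/D\le\varepsilon\le L^{1/4}/\sqrt D$ | $\Theta(\varepsilon^2D/\sqrt L)$ |
| $\varepsilon\ge L^{1/4}/\sqrt D$ | $\Theta(1)$ |

Quasiprobability cuts are far from this optimum. Such a cut multiplies the output bit by a weight $\pm\gamma$, where $\gamma\ge2D-1$ (Brenner et al., 2023). With probability $\varepsilon$, the adversary can set the bit according to the sign of the weight. The two opposite ways of doing so give means that differ by $\varepsilon\gamma$. At $\varepsilon=1/D$ the bias is therefore constant, whereas the optimal error is $O(1/D)$.

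The optimal protocol learns models $\hat\rho$ and $\hat\Pi$ of the fragments. It then runs each real fragment against the model of the other, and estimates

$$\mathrm{Tr}(\hat\Pi\rho)+\mathrm{Tr}(\Pi\hat\rho)-\mathrm{Tr}(\hat\Pi\hat\rho)=y-\mathrm{Tr}\big[(\hat\Pi-\Pi)(\hat\rho-\rho)\big].\tag{2}$$

Only the product of the two learning errors remains. The lower bound shows that the adversary can make these errors as large as possible and align them, unless the link is good enough to reveal the alignment directly.

Solving for $N$ gives the cost of a reliable prediction.

**Corollary 4.2.** *Fix an accuracy $0<\tau<c$, with $c$ as in Theorem 4.1, and let $N^*$ be the least $N\ge3$ for which $R\le\tau$. There are constants $c',C'>0$, depending only on $\tau$, such that $N^*\le C'/F^2$ if $\varepsilon\le c'F$. If instead $F\le\varepsilon\le c'$, then*

$$\min\{\varepsilon^44^m,\varepsilon2^m\}\ \le\ \ln N^*\ \le\ C'\big(m+\min\{\varepsilon^44^m,\varepsilon2^m\}\big).$$

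For a small constant $\varepsilon$, removing a constant number of e-bits from full teleportation thus raises the cost from $O(1)$ to $\exp(\Theta(2^m))$. When $N$ is a sufficiently large fixed power of $D$, the largest tolerable attack strength is

$$\Theta\big(\max\{F,\ m^{1/4}2^{-m/2}\}\big).$$

In particular, teleportation through $m$ depolarized pairs of any fixed fidelity $f<1$ has exponentially small tolerance.

Weak links do not help at all. Suppose $F\le D^{-1/2}$. If $\varepsilon\ge D^{-1/2}$, then $\varepsilon/F\ge1$. Otherwise, $\varepsilon+\varepsilon^2D/\sqrt L\le2\varepsilon/F$. Teleporting half of the wires therefore changes $\Phi$ by at most a factor of two, although it reduces the sampling overhead from $\Theta(4^m)$ to $\Theta(2^m)$.

The cancellation in (2) also works for more than two fragments.

**Proposition 4.3.** *Suppose that $n$ fragments, joined by $m\ge1$ cut wires in total, form an acyclic circuit whose last fragment outputs the label. With classical communication, $O(m)$ extra qubits per device and $\mathrm{poly}(n,2^m,1/\varepsilon)$ executions, one can estimate $y$ to within $2n\varepsilon+2^{O(m)}n^2\varepsilon^2$ with probability at least $2/3$, when every execution is attacked with strength $\varepsilon$.*

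To first order in $\varepsilon$, additive robustness can therefore be restored for every such partition.

## 5 Adversarial Gates on the Cut Wires

The attack behind Theorem 4.1 edits classical records. Here, we consider a much weaker adversary, who executes both fragments correctly and reports every outcome truthfully. It applies a state-dependent unitary to each prepared state, as in Section 4 of Kananian and Jacobsen (2025), and a basis-dependent unitary before each measurement.

**Theorem 5.1.** *Let $0<\varepsilon\le1/10$ and $1\le N\le cD^{-1}e^{c\varepsilon^2D}$. For every basic protocol with $N$ runs, there are a classifier with $y\in\{0,1\}$ and $m$-qubit unitaries $\hat U_B,\hat U_v$, indexed by bases $B$ and states $v$, with the following properties.*

1. *Every one of these unitaries satisfies $\|I-\hat U\|_{op}\le\varepsilon/2$.*
2. *If $\hat U_B$ precedes each measurement in $B$ and $\hat U_v$ follows each preparation of $v$, the protocol outputs the correct label with probability at most $3/5$.*

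The proof is in Appendix C. Under teleportation, two such gates move the confidence by at most $\varepsilon$. Under wire cutting, gates of strength $O(\sqrt m\,2^{-m/2})$ defeat every basic protocol with $2^{O(m)}$ runs, even on a classifier that is certain of its label. For a small constant $\varepsilon$, Theorems 4.1 and 5.1 show that basic protocols need exactly $\exp(\Theta(2^m))$ runs against this adversary too.

The attack requires no coordination between the devices during the protocol. It is also hard to detect. Averaged over the classifiers in the proof, the observed data are within total variation distance $1/10$ of those of an unattacked classifier.

## 6 Quantum Memory and Polynomial-Size Classifiers

One might hope to avoid these bounds by processing several executions coherently, or by restricting attention to small circuits. In a *$(t,k)$-run*, the devices start with $k$ e-bits and perform any finite LOCC procedure with unlimited local memory. Each may execute its fragment up to $t$ times, on any registers. They then report all classical outcomes as the record. No quantum state is kept between runs.

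**Theorem 6.1.** *Let $t\ge1$, $N\ge3$ and*

$$\varepsilon\ge Ct\sqrt{\frac{2^k+\ln N}{2^m}}.$$

*For every protocol with $N$ $(t,k)$-runs, there are a classifier with $y\in\{3/8,5/8\}$ and an attack of strength $\varepsilon$ under which the protocol identifies $y$ with probability at most $3/5$. The fragments can be chosen to have at most $2m$ qubits and $\mathrm{poly}(m,t,\ln N)$ two-qubit gates.*

The proof is in Appendix D. If the adversary's budget is proportional to the number of executions, the factor $t$ cancels. The tolerance per execution is then $O(\sqrt{(2^k+\ln N)/2^m})$, however long the runs are. For $t=\mathrm{poly}(m)$ and $N=2^{\mathrm{poly}(m)}$, the hard classifiers have polynomial size.

## 7 Conclusions

We determined the optimal robustness of a classifier partitioned between two devices. Wire cutting can match teleportation against sufficiently weak attacks, but constant tolerance requires either a link of constant fidelity or doubly exponentially many runs.

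These are worst-case results for black-box fragments and an adversary who sees the settings. They do not rule out defenses based on known circuit structure or cryptography. Our upper bounds count runs, and their auxiliary circuits may have size exponential in $m$. For attacks limited to unitary gates, the exact dependence of the cost on a vanishing $\varepsilon$ remains open.

## Appendix A: Proof of the Upper Bound in Theorem 4.1

We need two lemmata. The second uses the fourth-moment argument of Ambainis and Emerson (2007).

**Lemma A.1.** *Let $n$ runs draw their settings independently from one distribution. Suppose a $[0,1]$-valued function of the setting and record has mean $\mu$ without an attack. Under any attack of strength $\varepsilon$, its empirical mean is within $2\varepsilon$ of $\mu$, except with probability $2e^{-2n\varepsilon^2}$.*

*Proof.* Given the earlier runs, each value has conditional mean within $\varepsilon$ of $\mu$. Apply the Azuma–Hoeffding inequality. ∎

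**Lemma A.2.** *There is a distribution on at most $2D^8$ orthonormal bases with the following property. If $P_\sigma$ is the joint law of the basis and the outcome of measuring $\sigma$ in it, then $\|\sigma-\sigma'\|_2\le6\,\mathrm{TV}(P_\sigma,P_{\sigma'})$ for all states $\sigma,\sigma'$.*

*Proof.* Let $u$ be a uniformly chosen element of the random basis. By Carathéodory's theorem, a mixture of $D^8+1$ bases gives $\mathbb E(|u\rangle\langle u|)^{\otimes4}$ its Haar value. Let $Y=\sigma-\sigma'\ne0$ and $X=\langle u|Y|u\rangle$. Since $\mathrm{Tr}\,Y=0$,

$$\mathbb EX^2=\frac{\|Y\|_2^2}{D(D+1)},\qquad\mathbb EX^4=\frac{3\|Y\|_2^4+6\,\mathrm{Tr}\,Y^4}{D(D+1)(D+2)(D+3)}.$$

Hölder's inequality and $\mathrm{Tr}\,Y^4\le\|Y\|_2^4$ give

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\|Y\|_2}{3D}.$$

Finally, $\mathrm{TV}(P_\sigma,P_{\sigma'})=(D/2)\,\mathbb E|X|$. ∎

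*Proof of the upper bound.* Error $1$ is trivial.

To achieve $O(\varepsilon/F)$, we use the usual twirling argument. Choose a channel of the link with entanglement fidelity $F'\ge\max\{1/D,F/2\}$. Its Clifford twirl is the depolarizing channel with parameter

$$\lambda=\frac{D^2F'-1}{D^2-1}\ge\frac{DF'}{D+1}\ge\frac F3.$$

Through this channel, the label has mean $\lambda y+(1-\lambda)\mu_0$. Here $\mu_0=\mathrm{Tr}(\Pi)/D$ is its mean when Bob prepares a uniformly random basis state. By Lemma A.1, $O(\varepsilon^{-2})$ runs estimate both means to within $2\varepsilon$. Solving for $y$ gives error at most $4\varepsilon/\lambda\le12\varepsilon/F$.

The other two terms are achieved by a basic protocol with three steps, each failing with probability at most $1/10$.

**Step 1: learning $\rho$.** Alice performs the measurement of Lemma A.2 in $CD^9/\varepsilon^2$ runs. There are at most $2D^9$ pairs of basis and outcome. Lemma A.1 and a union bound over all sets of such pairs show that the empirical law is within total variation distance $2\varepsilon$ of $P_\rho$. Choose any state $\hat\rho$ whose law is within $2\varepsilon$ of the empirical law. Then

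$$\|\hat\rho-\rho\|_2\le24\varepsilon,\qquad\|\hat\rho-\rho\|_1\le2.\tag{3}$$

**Step 2: learning $\Pi$.** The hypothesis on $N$ lets us assume $L\ge40$. Let $\ell$ be the largest power of two not exceeding $\min\{D/2,L/40\}$. Split the computational basis into $D/\ell$ groups of size $\ell$. For each pair of groups, take a $1/4$-net of the unit sphere of their span. This gives at most $D^29^{4\ell}\le D^2N^{1/4}$ vectors.

Bob prepares each such $v$ in $C\varepsilon^{-2}L$ runs, which estimates all the values $\langle v|\Pi|v\rangle$ to within $2\varepsilon$. Choose any $0\le\hat\Pi\le I$ that agrees with all the estimates to within $2\varepsilon$, and put $\Delta=\hat\Pi-\Pi$.

On the nets, $|\langle v|\Delta|v\rangle|\le4\varepsilon$. The compression of $\Delta$ to any pair of groups thus has operator norm at most $8\varepsilon$, and so does every $\ell\times\ell$ block of $\Delta$. There are $D/\ell$ rows and columns of blocks, so

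$$\|\Delta\|_{op}\le\frac{8\varepsilon D}{\ell},\qquad\|\Delta\|_2\le\frac{8\varepsilon D}{\sqrt\ell}.\tag{4}$$

**Step 3: cross-checking.** Alice measures in an eigenbasis of $\hat\Pi$, and the coordinator averages the observed eigenvalues. Bob prepares eigenvectors of $\hat\rho$, sampled according to its spectrum. After $O(\varepsilon^{-2})$ runs, both $\mathrm{Tr}(\hat\Pi\rho)$ and $\mathrm{Tr}(\Pi\hat\rho)$ are known to within $2\varepsilon$. Define $\hat y$ by substituting these estimates into the left side of (2). By (3), (4) and Hölder's inequality,

$$|\hat y-y|\le4\varepsilon+\min\left\{\frac{192\,\varepsilon^2D}{\sqrt\ell},\ \frac{16\,\varepsilon D}{\ell}\right\}.$$

If $\ell=D/2$, this is at most $36\varepsilon$. Otherwise $\ell\ge L/80$. Both cases give the claimed bound. The total number of runs is $O(\varepsilon^{-2}(D^9+D^2N^{1/4}L))$, which is at most $N$ when the constant in the hypothesis is large enough. ∎

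*Proof of Proposition 4.3.* Each fragment is a channel $\mathcal E_i$ with at most $m+1$ input and output wires, counting the label. Estimate to within $2\varepsilon$ all of its $2^{O(m)}$ outcome probabilities for product Pauli preparations and measurements. Choose a channel $\hat{\mathcal E}_i$ consistent with the estimates. Expanding the Choi matrix in the Pauli basis shows that $\|\mathcal E_i-\hat{\mathcal E}_i\|_\diamond\le\eta:=2^{O(m)}\varepsilon$.

Let $y_0$ be the confidence of the circuit built from the models. Let $y_i$ be the confidence when only $\hat{\mathcal E}_i$ is replaced by $\mathcal E_i$. Device $i$ can run this circuit locally with $O(m)$ reusable extra qubits, and so estimates $y_i$ to within $2\varepsilon$.

Expand $y$ multilinearly in the differences $\mathcal E_i-\hat{\mathcal E}_i$. The terms of order at most one sum to $\sum_{i=1}^ny_i-(n-1)y_0$, which we know to within $2n\varepsilon$. If $n\eta\le1$, the other terms contribute at most $(1+\eta)^n-1-n\eta\le n^2\eta^2$. If $n\eta>1$, the claim is trivial. ∎

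## Appendix B: Proof of the Lower Bound in Theorem 4.1

The first lemma is the reference-distribution argument. It applies to any type of run.

**Lemma B.1.** *Consider a random pair of classifiers whose confidences always satisfy $y^+\ge1/2+s$ and $y^-\le1/2-s$. Let $P_x^\pm$ be their record distributions in setting $x$. Suppose that for each $x$ there is a fixed distribution $Q_x$ such that, for each sign,*

$$\Pr\big[\mathrm{TV}(P_x^\pm,Q_x)>\varepsilon\big]\le\frac1{10N}.$$

*Then every $N$-run protocol identifies the sign with probability at most $3/5$, for one of these classifiers and some attack of strength $\varepsilon$. In particular, $R\ge s$.*

*Proof.* Draw the pair and a uniform sign. The adversary uses $Q_x$ whenever its budget permits, and otherwise does nothing.

Compare this with an ideal experiment in which every record is drawn from $Q_x$. The ideal settings are independent of the classifier and the sign. By a union bound, the probability that any of them exceeds the adversary's budget is at most $1/10$. The two experiments can be coupled to agree until this happens.

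The sign is guessed with probability at most $1/2$ in the ideal experiment, and hence at most $3/5$ in the real one. Some classifier does no better than this average. Finally, an estimate with error less than $s$ identifies the sign. ∎

For $1\le r\le D/2$, let $u_1,\dots,u_r$ be independent uniform unit vectors in $\mathbb C^D$. Define

$$X_i=|u_i\rangle\langle u_i|-\frac ID,\qquad T_J=\sum_{i\in J}X_i,\qquad T=\sum_{i=1}^rX_i.$$

The next lemma bounds what one run reveals about $T$ through Alice's fragment, through Bob's fragment, and through their correlation. Its bounds do not depend on the number of outcomes.

**Lemma B.2.** *Let $\mathcal N_z$ be completely positive maps whose sum $\mathcal N$ is a channel of entanglement fidelity at most $F$. Let $2\le p\le D$ and $\kappa=(\sqrt{rp}+p)/D$. Then*

$$\Big\|\frac1r\sum_z|\mathrm{Tr}\,\mathcal N_z(T)|\Big\|_{L^p}\le\frac C{\sqrt r},\tag{5}$$

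$$\Big\|\sum_z|\mathrm{Tr}(T\mathcal N_z(I/D))|\Big\|_{L^p}\le C\kappa,\tag{6}$$

$$\Big\|\frac1r\sum_z|\mathrm{Tr}(T\mathcal N_z(T))|\Big\|_{L^p}\le C(F+\kappa).\tag{7}$$

*Moreover, $\Pr[\|T\|_{op}\le C_0]\ge1/2$ for a universal constant $C_0\ge1$.*

*Proof.* For a fixed unit vector $v$, the variable $D|\langle v|u_i\rangle|^2$ has mean $1$. It exceeds $x\in[0,D]$ with probability $(1-x/D)^{D-1}\le e^{-x/2}$. Bernstein's inequality gives $\|\langle v|T_J|v\rangle\|_{L^p}\le C\kappa$ for every $J$. By spectral decomposition, every fixed Hermitian $Y$ then satisfies

$$\|\mathrm{Tr}(T_JY)\|_{L^p}\le C\kappa\|Y\|_1.\tag{8}$$

Since $\sum_z\|\mathcal N_z(I/D)\|_1=1$, this proves (6). Taking $p=D$ and a net of $9^{2D}$ vectors shows that $\|T\|_{op}$ has $L^D$ norm at most a constant. Markov's inequality gives the last assertion.

For (5), let $f$ be the variable inside the norm, and let $M_z=\mathcal N_z^\dagger(I)$. These operators form a POVM. Each $\mathrm{Tr}(M_zX_i)$ is centered, with variance at most

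$$\frac{\mathrm{Tr}\,M_z^2}{D(D+1)}\le\Big(\frac{\mathrm{Tr}\,M_z}{D}\Big)^2.$$

Therefore $\mathbb Ef\le r^{-1/2}\sum_z\mathrm{Tr}(M_z)/D=r^{-1/2}$. Measurements contract the trace norm, so $f$ is $(2/r)$-Lipschitz in each $u_i$. By concentration, each of its $r$ Doob martingale increments is conditionally sub-Gaussian with variance parameter $C/(r^2D)$. Thus $\|f-\mathbb Ef\|_{L^p}\le C\sqrt{p/(rD)}\le C/\sqrt r$.

For (7), we treat the off-diagonal and diagonal terms separately. If $J$ is a uniformly random subset of $\{1,\dots,r\}$, the standard decoupling identity reads

$$\sum_{i\ne j}\mathrm{Tr}(X_j\mathcal N_z(X_i))=4\,\mathbb E_J\,\mathrm{Tr}(T_{J^c}\mathcal N_z(T_J)).$$

Condition on $J$ and on $(u_i)_{i\in J}$, and apply (8) to $T_{J^c}$. Since

$$\sum_z\|\mathcal N_z(T_J)\|_1\le\|T_J\|_1\le2r,$$

the off-diagonal terms contribute at most $C\kappa$ to (7).

For a diagonal term, write $u=u_i$ and $\varphi(u)^2=\langle u|\mathcal N(|u\rangle\langle u|)|u\rangle$. Expanding both copies of $X_i$ and using positivity gives

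$$\sum_z|\mathrm{Tr}(X_i\mathcal N_z(X_i))|\le\varphi(u)^2+\langle u|\mathcal N(I/D)|u\rangle+\frac2D.$$

The middle term has $L^p$ norm at most $Cp/D$, by the tail bound at the start of the proof. If $V$ is a Stinespring isometry of $\mathcal N$, then $\varphi(u)=\|(\langle u|\otimes I)V|u\rangle\|$, so $\varphi$ is 2-Lipschitz. The formula relating average and entanglement fidelity (Horodecki et al., 1999) gives $\mathbb E\varphi^2\le(DF+1)/(D+1)$. By concentration,

$$\|\varphi^2\|_{L^p}=\|\varphi\|_{L^{2p}}^2\le C(F+p/D).$$

Averaging over $i$ proves (7). ∎

*Proof of the lower bound.* We use the reference distribution $Q(z,b)=\frac12\mathrm{Tr}\,\mathcal N_{z,b}(I/D)$.

The classifiers $\rho=I/D$, $\Pi^\pm=(1/2\pm\varepsilon)I$ have record distributions at distance $\varepsilon$ from $Q$. Lemma B.1 gives $R\ge\varepsilon$. If $5L>D$, then $\Phi\le6\varepsilon$ and we are done. Otherwise, set $p=5L\le D$. It suffices to show that

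$$R\ge c\min\left\{1,\ \frac\varepsilon F,\ \frac{\varepsilon^2D}{\sqrt L},\ \frac{\varepsilon D}L\right\}.\tag{9}$$

Draw $T$ conditioned on $\|T\|_{op}\le C_0$. For $0<\alpha\le1$ and $0<\beta\le1/C_0$, define the valid classifiers

$$\rho=\frac ID+\frac\alpha rT,\qquad\Pi^\pm=\frac{I\pm\beta T}2.$$

Their confidences are $1/2\pm\alpha\beta\,\mathrm{Tr}(T^2)/(2r)$. Since $\mathrm{Tr}\,T^2\ge r-r^2/D\ge r/2$, we may take $s=\alpha\beta/4$ in Lemma B.1.

For any setting,

$$2|P^\pm(z,b)-Q(z,b)|\le\frac\alpha r|\mathrm{Tr}\,\mathcal N_{z,b}(T)|+\beta|\mathrm{Tr}(T\mathcal N_{z,b}(I/D))|+\frac{\alpha\beta}r|\mathrm{Tr}(T\mathcal N_{z,b}(T))|.$$

Apply Lemma B.2 for each $b$. It bounds $\mathrm{TV}(P^\pm,Q)$ by a variable whose $L^p$ norm, before conditioning, is at most

$$C_1\Big(\frac\alpha{\sqrt r}+\beta\kappa+\alpha\beta F\Big).\tag{10}$$

Let $c_1=\min\{1/C_0,1/(3eC_1)\}$, and choose

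$$r=\min\{D/2,\lfloor\varepsilon^{-2}\rfloor\},\qquad\alpha=c_1\varepsilon\sqrt r,\qquad\beta=c_1\min\Big\{1,\frac\varepsilon\kappa,\frac\varepsilon{\alpha F}\Big\}.$$

Then (10) is at most $\varepsilon/e$. Conditioning at most doubles probabilities, so Markov's inequality gives

$$\Pr[\mathrm{TV}(P^\pm,Q)>\varepsilon]\le2e^{-p}=2N^{-5}\le\frac1{10N}.$$

By Lemma B.1, $R\ge(c_1/4)\min\{\alpha,\ \alpha\varepsilon/\kappa,\ \varepsilon/F\}$. There are two cases.

- If $r=\lfloor\varepsilon^{-2}\rfloor$, then $\alpha\ge c_1/\sqrt2$ and $\kappa\le(\sqrt p/\varepsilon+p)/D$. Hence $\alpha\varepsilon/\kappa\ge c\min\{\varepsilon^2D/\sqrt L,\ \varepsilon D/L\}$.
- If $r=D/2$, then $p\le2r$, so $\kappa\le3\sqrt{rp}/D$ and $\alpha\varepsilon/\kappa\ge c\,\varepsilon^2D/\sqrt L$. Also $\varepsilon\sqrt r\le1$, so $\alpha\ge c_1\varepsilon^2r\ge c\,\varepsilon^2D/\sqrt L$.

Both cases give (9). ∎

*Proof of Corollary 4.2.* If $\varepsilon\le c'F$, use the twirling protocol of Appendix A, designed for strength $c'F$. It has error at most $12c'$ and uses $O((c'F)^{-2})$ runs.

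Now let $F\le\varepsilon\le c'$, and put $H=\min\{\varepsilon^4D^2,\varepsilon D\}$. If $L\le H$, then $\Phi=1$, so $R\ge c>\tau$. Conversely, suppose $L\ge C'(m+H)$ with $C'$ large. Since $\varepsilon\ge1/D$, the upper bound of Theorem 4.1 applies, and $\Phi\le c'+1/\sqrt{C'}$. Suitable $c'$ and $C'$ give $R\le\tau$. ∎

## Appendix C: Proof of Theorem 5.1

The main step is to remove the bias of all $D$ measurement outcomes exactly, using one near-identity unitary.

**Lemma C.1.** *Let $Z$ be a traceless Hermitian unitary matrix, and let $0<\varepsilon\le1/10$. Put $\delta_j=Z_{jj}$ and $S_{jk}=|Z_{jk}|^2$. Suppose that $|\delta_j|\le\varepsilon/20$ for all $j$, and that any two rows of the stochastic matrix $S$ are within total variation distance $4/5$. Then there is a unitary $\hat U$ with $\|I-\hat U\|_{op}\le\varepsilon/2$ such that $\hat UZ\hat U^\dagger$ has zero diagonal.*

*Proof.* Write $\mathrm{osc}(x)=\max_jx_j-\min_jx_j$, and consider the compact convex set

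$$\Omega=\Big\{x\in\mathbb R^D:\ \sum_jx_j=0,\ \mathrm{osc}(x)\le\varepsilon\Big\}.$$

For $x\in\Omega$, let $\Lambda=\mathrm{diag}(x)$ and $A=(\Lambda Z-Z\Lambda)/2$. The matrix $A$ is anti-Hermitian and anticommutes with $Z$. It is unchanged when a scalar is subtracted from $\Lambda$, so $\|A\|_{op}\le\varepsilon/2$. We have

$$e^AZe^{-A}=e^{2A}Z=Z+\Lambda-Z\Lambda Z+(e^{2A}-I-2A)Z.$$

The diagonal of this matrix is

$$\delta+x-Sx+h(x),\tag{11}$$

where $h$ is continuous and $|h_j(x)|\le\|2A\|_{op}^2/2\le\varepsilon^2/2$. The matrix is Hermitian and traceless, and $S$ is doubly stochastic. Hence $h(x)$ is real and its entries sum to zero.

Define $G(x)=Sx-\delta-h(x)$, whose entries also sum to zero. The assumption on the rows gives $\mathrm{osc}(Sx)\le\frac45\mathrm{osc}(x)$. Therefore

$$\mathrm{osc}(G(x))\le\frac{4\varepsilon}5+\frac\varepsilon{10}+\varepsilon^2\le\varepsilon.$$

So $G$ maps $\Omega$ into itself, and Brouwer's theorem provides a fixed point. At this point (11) vanishes. Take $\hat U=e^A$, for which $\|I-\hat U\|_{op}\le\|A\|_{op}\le\varepsilon/2$. ∎

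*Proof of Theorem 5.1.* For small $c$, the hypothesis forces $D\ge100$. Let $Z=UZ_1U^\dagger$, where $U$ is Haar random and $Z_1$ is the Pauli-$Z$ operator on the first qubit. The classifiers

$$\rho=\frac{I+Z}D,\qquad\Pi^\pm=\frac{I\pm Z}2$$

have confidences $1$ and $0$.

Fix a basis $B=(e_j)$, and write $Z$ in it. By concentration, $|\delta_j|\le\varepsilon/20$ except with probability $2e^{-c\varepsilon^2D}$. By unitary invariance,

$$Ze_j=\delta_je_j+\sqrt{1-\delta_j^2}\;w,$$

where $w$ is uniform on the unit sphere of $e_j^\perp$.

Let $n=D-1$, and let $g(w)$ be the total variation distance between $(|w_k|^2)_{k\ne j}$ and the uniform law on $n$ points. The function $g$ is 1-Lipschitz, and

$$\mathbb Eg=n\int_{1/n}^1(1-x)^{n-1}\,dx=(1-1/n)^n\le1/e.$$

Thus $g\le0.38$ except with probability $2e^{-cD}$. When both bounds hold, row $j$ of $S$ is within $\delta_j^2+0.38+1/D\le2/5$ of the uniform law on $D$ points. By a union bound over $j$, Lemma C.1 applies except with probability $4De^{-c\varepsilon^2D}$. Let $\hat U_B$ be the unitary it provides. This gate makes Alice's outcome exactly uniform.

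Next, fix a state $v$. Except with probability $2e^{-c\varepsilon^2D}$, we have $|\langle v|Z|v\rangle|\le\varepsilon/2$. Write $v=\cos\theta\,v_++\sin\theta\,v_-$, where $\theta\in[0,\pi/2]$ and $v_\pm$ are unit vectors with $Zv_\pm=\pm v_\pm$. Then $|\cos2\theta|\le\varepsilon/2$, so $|\theta-\pi/4|\le\varepsilon/2$. Let $\hat U_v$ rotate the plane of $v_+,v_-$ through the angle $\pi/4-\theta$. This gate is within $\varepsilon/2$ of the identity and makes Bob's label exactly uniform for either sign.

Whenever one of these constructions fails, use the identity gate.

Now couple the attacked protocol with an ideal experiment in which all outcomes are uniform. This is the honest experiment for $\rho=I/D$ and $\Pi=I/2$. Its bases and states are independent of $Z$ and of the sign. As in Lemma B.1, the two experiments differ with probability at most $6NDe^{-c\varepsilon^2D}$, which is at most $1/10$ if the constant in the theorem is small enough. For a uniform sign, the average success probability is therefore at most $3/5$. Some choice of $Z$ and sign does no better. ∎

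## Appendix D: Proof of Theorem 6.1

*Proof.* With $Z=UZ_1U^\dagger$ as in Appendix C, let

$$\rho=\frac{I+Z/2}D,\qquad\Pi^\pm=\frac{I\pm Z/2}2.$$

These classifiers have $y^\pm=1/2\pm1/8$. Each fragment can be implemented on at most $2m$ qubits with one use of $U$ or $U^\dagger$ and $O(m)$ other gates. If $\varepsilon\ge1$, the adversary controls the records, and $U=I$ suffices. Assume that $\varepsilon<1$, and first take $U$ to be Haar random.

**Factorizing a run.** Put $K=2^k$. By adding dummy executions, assume that each fragment is executed exactly $t$ times. Once the complete record $z$ is fixed, each device applies a fixed local sequence of completely positive maps. Hence

$$P^\pm(z)=\mathrm{Tr}\big(A_z(Z)B_z(\pm Z)\big).$$

Here $A_z$ is the positive $K\times K$ measurement operator induced on Alice's half of the e-bits. The matrix $B_z$ is the transpose of Bob's operator, divided by $K$.

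If $\|Z-Z'\|_{op}=x$, then $I\pm Z/2\le e^x(I\pm Z'/2)$, because $I\pm Z'/2\ge I/2$. So each fragment for $Z$ is dominated by $e^x$ times the fragment for $Z'$ in the completely positive order. Replacing the $t$ executions one at a time gives

$$A_z(Z)\le e^{tx}A_z(Z'),\qquad B_z(Z)\le e^{tx}B_z(Z').\tag{12}$$

Let $\bar A_z$ and $\bar B_z$ be the Haar averages, and put $Q(z)=\mathrm{Tr}(\bar A_z\bar B_z)$. This is the record distribution when the two fragments use independent copies of $Z$. It is the same for both signs, since $Z$ and $-Z$ have the same law. By (12) with $x\le2$, we have $P^\pm(z)\le e^{4t}Q(z)$. We may therefore ignore records with $Q(z)=0$.

**Concentration for one record.** Let $p=2\lceil3\ln N\rceil$ and $n=2p+2K$. Fix $z$, and let $\hat A=\bar A_z^{-1/2}A_z\bar A_z^{-1/2}$ on the support of $\bar A_z$. For a unit vector $v$ in this support, $Y=\langle v|\hat A|v\rangle$ has mean $1$.

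Since $\|Z-Z'\|_{op}\le2\|U-U'\|_2$, inequality (12) shows that $\ln Y$ is a $2t$-Lipschitz function of $U$. By concentration,

$$\mathbb Ee^{\lambda(\ln Y-\mathbb E\ln Y)}\le e^{\lambda^2\sigma^2},\qquad\sigma:=C_2t/\sqrt D,$$

for a universal $C_2\ge1$. If the constant in the theorem is large enough, then $\varepsilon<1$ implies $\sigma^2n\le1$.

From $\mathbb EY=1$ we obtain $-\sigma^2\le\mathbb E\ln Y\le0$. Consequently, $\|\ln Y\|_{L^{2n}}\le C\sigma\sqrt n$ and $\|Y\|_{L^{2n}}\le e^2$. The inequality $|Y-1|\le(1+Y)|\ln Y|$ then gives $\|Y-1\|_{L^n}\le C\sigma\sqrt n$.

Let $\xi_A=\|\hat A-I\|_{op}$. Using a net of $9^{2K}$ vectors, we get

$$\|\xi_A\|_{L^n}\le2\cdot9^{2K/n}\cdot C\sigma\sqrt n\le C\sigma\sqrt n.$$

By definition, $-\xi_A\bar A_z\le A_z-\bar A_z\le\xi_A\bar A_z$. The same statements hold for Bob, with a variable $\xi_B$.

Whenever $-M\le X\le M$ and $-M'\le X'\le M'$, we have $|\mathrm{Tr}(XX')|\le\mathrm{Tr}(MM')$. This follows by adding pairs of the inequalities $\mathrm{Tr}[(M\pm X)(M'\pm X')]\ge0$. Hence $|P^\pm(z)/Q(z)-1|\le\xi_A+\xi_B+\xi_A\xi_B$. Since $n\ge2p$ and $\sigma\sqrt n\le1$,

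$$\left\|\frac{P^\pm(z)}{Q(z)}-1\right\|_{L^p}\le C\sigma\sqrt n.\tag{13}$$

**Passing to small circuits.** Let $g=2tp$ and $f(U)=(P^\pm(z)/Q(z)-1)^p$. This is a polynomial of degree at most $g$ in the entries of $Z$, and $0\le f\le e^{4tp}$. It is therefore a linear combination of matrix entries of $U^{\otimes g}\otimes\overline U^{\otimes g}$.

Brandão et al. (2016) show that the law $\nu$ of a local random circuit with $\mathrm{poly}(m,g)\ln(1/\eta)$ two-qubit gates satisfies

$$\big\|(\mathbb E_\nu-\mathbb E_{\mathrm{Haar}})\,U^{\otimes g}\otimes\overline U^{\otimes g}\big\|_{op}\le\eta.$$

Write $f(U)=\sum_\pi d_\pi\mathrm{Tr}(f_\pi\,\pi(U))$, summing over the distinct irreducible components $\pi$ of this representation, of dimensions $d_\pi$. Cauchy–Schwarz, Parseval's identity and $\sum_\pi d_\pi\le D^{2g}$ give

$$|\mathbb E_\nu f-\mathbb E_{\mathrm{Haar}}f|\le\eta\sum_\pi d_\pi^{3/2}\|f_\pi\|_2\le\eta\Big(\sum_\pi d_\pi^2\Big)^{1/2}\|f\|_{L^2}\le\eta D^{2g}e^{4tp}.$$

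Choose $\eta=D^{-2g-p}e^{-4tp}$. The difference is then at most $D^{-p}\le(\sigma\sqrt n)^p$. Thus (13) also holds under $\nu$, with a larger constant, and the circuits have $\mathrm{poly}(m,t,\ln N)$ gates.

Finally, average (13) over $z\sim Q$. Minkowski's inequality yields

$$\|\mathrm{TV}(P^\pm,Q)\|_{L^p(\nu)}\le Ct\sqrt{\frac{K+\ln N}D}\le\frac\varepsilon e,$$

provided the constant in the theorem is large enough. By Markov's inequality, the distance exceeds $\varepsilon$ with probability at most $e^{-p}\le1/(10N)$. Lemma B.1 completes the proof. ∎
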